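# When the Screen Is Known: An Exact Mendelian Randomization Test with Optimal Post-Screening Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) is often run only on exposure–outcome pairs that have passed an association screen. Jia and Chen (2026) showed that this practice inflates the type I error, and they proposed a decorrelated statistic. Their guarantee is asymptotic. It requires an external association study, a fixed number of strong uncorrelated instruments, and a screen whose probability does not vanish. We show that none of these is needed for validity once the screening rule is known. We construct a $p$-value that controls the conditional type I error at every sample size, for all error distributions, any number and strength of instruments, and arbitrarily rare screens. It is a Gaussian $p$-value plus a permutation correction that has no tuning parameter. Under fourth-moment and regularity conditions, the correction vanishes at every instrument strength. With strong instruments the test attains the power envelope of the limiting Gaussian experiment. It is strictly more powerful than the decorrelated test whenever the screening and MR statistics are correlated.

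## 1 Introduction

MR uses genetic variants as instruments to decide whether an association is causal [1]. In exploratory work, the association is often discovered in the sample that is then used for MR. The causal test must therefore hold its level among the pairs that survive the first step.

Jia and Chen [2] formulated this problem and showed that the Wald and inverse-variance weighted (IVW) tests fail to do so. Their statistic $U_2$ removes the part of the MR estimator that is predicted by the observational slope, and it recenters with a slope from an independent study. Their main result, Theorem 5 of [2], states that $U_2$ is asymptotically standard normal under the null, given a screen of positive limiting probability. It also gives the local power. The result does not cover finite samples, weak or correlated instruments, or rare screens, and $U_2$ cannot be computed without the second study.

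Two lines of earlier work are closest to ours. The first is conditional selective inference. Optimal selective tests in exponential families are due to Fithian, Sun and Taylor [3]; see also [4]. Asymptotic extensions to non-Gaussian data, some of which allow rare selection, appear in [5–7]. Bi, Kang and Taylor [8] treat instrumental variables after a test of instrument strength and remove the nuisance parameters asymptotically. Sarfati and Vilfort [9] study a residualization similar to that of [2].

The second line is randomization inference. Permuting the instruments gives exact tests when there is no screen [10, 11]. Freidling, Zhao and Gao [12] condition a randomization test on selection when the selection can be recomputed under the null. Here it cannot. A permuted genotype changes the exposure by an unknown first-stage effect, and the external observations are not seen at all.

This paper strengthens both conclusions of the theorem of Jia and Chen with a single test (Theorem 3).

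1. **Validity.** The conditional type I error is controlled at every sample size. No external study, moment condition, relevance condition or lower bound on the screening probability is needed.
2. **Power.** The limiting conditional power is the largest possible for an unbiased test in the Gaussian experiment of [2]. It strictly exceeds that of $U_2$ for every screen and every nonzero local alternative, provided the screening and MR statistics are correlated.

The test requires the screening rule to be known, and we show that this requirement is unavoidable. The power statement has two further conditions. An external study, if one is used, must report two tail summaries with its slope. Screens other than the usual $t$-test need a loose bound on the first-stage effects.

Several ingredients are borrowed. Maximizing over plausible nuisance values is the idea of Berger and Boos [13], used for randomization tests in [14]. Resampling an asymptotically pivotal quantity follows [15, 16]. The aim of combining finite-sample validity with asymptotic efficiency is that of [17]. Our contribution is the correction (12) and the proof that it vanishes after screening, although it is maximized over first-stage effects and over all external samples compatible with the reported summaries.

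Section 2 states the inferential target and solves the Gaussian problem. Section 3 gives the resulting asymptotic $p$-value, and Section 4 makes it exact. Section 5 examines the conditions and the computation, and Section 6 concludes. All proofs are in the appendices.

## 2 The Problem When the Screen Is Known

### 2.1 Screened workflow and finite-sample target

Let $O_i=(G_i,X_i,Y_i)\in\mathbb R^{K+2}$, $i=1,\dots,N$, be i.i.d. from
$$
X=\alpha^\top G+V,\qquad Y=\gamma X+W,\qquad G\text{ independent of }(V,W). \tag{1}
$$
The model of [2] is the case $V=U+\varepsilon_1$, $W=\lambda U+\varepsilon_2$. We test $H_0:\gamma=\gamma_0$ and write $\delta=Y-\gamma_0X$.

The first $n$ observations form the main sample. The other $m=N-n\ge0$ form the external sample. Of these we see only a *record*, which is a known Borel function of them and includes their least-squares slope $\hat\beta^{(s)}$. The data consist of the main sample and the record. A *screen* $A$ is any known Borel event in the data.

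Prior knowledge may be expressed by sets $\mathcal B$ and $\mathcal O$ with $\alpha\in\mathcal B$ and $O_i\in\mathcal O$. Either set may be the whole space.

Write $S_{XY}$, $S_{GG}$, and so on, for centered sample covariances in the main sample. Put
$$
\hat\beta=\frac{S_{XY}}{S_{XX}},\qquad 
\hat\omega_{11}=\frac1{nS_{XX}^2}\sum_{i\le n}(X_i-\bar X)^2\{Y_i-\bar Y-\hat\beta(X_i-\bar X)\}^2,
$$
with value zero when $S_{XX}=0$. The leading example of a screen is the *$t$-screen*
$$
A=\{\sqrt n\,|\hat\beta|>c\,\hat\omega^{1/2}\}, \tag{2}
$$
where $\hat\omega$ is either $\hat\omega_{11}$ or its classical homoskedastic counterpart.

We call a $p$-value *exact* if
$$
\mathbb P(p\le a\mid A)\le a\qquad\text{for all }a\in(0,1) \tag{3}
$$
under every null law in this model with $\mathbb P(A)>0$.

### 2.2 Gaussian geometry with an external estimate

In standardized form, the limiting experiment of [2] consists of association, MR and external coordinates
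$$
\begin{pmatrix}T_A\\T_M\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\mu\\ \theta\end{pmatrix},\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad T_S\sim\mathcal N(\mu,\eta).
$$
Here $T_S$ is independent of the other two, $\eta=\lim n/m$, and $|\rho|<1$. The null is $\theta=0$, and $\mu$ is unknown. The screen is $\{T_A\in\mathcal A\}$, where $\mathcal A$ has nonempty interior and a boundary of Lebesgue measure zero.

Put $w=1/(1+\eta)$ and
$$
\xi=w(T_A-T_S),\qquad T=\frac{T_M-\rho\xi}{\sqrt{1-w\rho^2}},\qquad 
\kappa=\frac{(1-w)\rho}{\sqrt{1-w\rho^2}},\qquad D=T_A-\xi-\kappa T. \tag{4}
$$
Without an external sample, set $w=0$ and $\xi=0$. We have
$$
\operatorname{Var}T_M=1,\quad \operatorname{Var}\xi=\operatorname{Cov}(T_A,\xi)=w,\quad 
\operatorname{Cov}(T_A,T_M)=\rho,\quad \operatorname{Cov}(\xi,T_M)=w\rho. \tag{5}
$$
These identities imply that $\xi$, $T$ and $D$ are independent and that $\operatorname{Var}T=1$. The value of $\operatorname{Var}T_A$ is not used. This will matter, because permutation changes that variance but preserves (5).

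Under the null, the density of $T$ given $D$ and selection is therefore
$$
f_D(t)\propto\phi(t)\int\mathbf 1_{\mathcal A}(D+\kappa t+\sqrt w\,y)\,\phi(y)\,dy, \tag{6}
$$
where $\phi$ is the standard normal density. For a density $f$ with mean $\bar t$, define
$$
J_f(t)=\int_t^\infty(u-\bar t)f(u)\,du,\qquad 
\mathsf P(f,t)=\int\mathbf 1\{J_f(u)\le J_f(t)\}f(u)\,du .
$$
This is a two-sided $p$-value; for example, $\mathsf P(\phi,t)=2\Phi(-|t|)$. Let $p_\infty=\mathsf P(f_D,T)$ and
$$
\Pi(\mu,\theta)=\mathbb P_{\mu,\theta}(p_\infty\le a\mid T_A\in\mathcal A).
$$

In this experiment the decorrelated statistic is
$$
U_\infty=\frac{T_M-\rho(T_A-T_S)}{\sqrt{1+(\eta-1)\rho^2}}
=\frac{\sqrt{1-w\rho^2}\;T-\eta\rho\,\xi}{\sqrt{1+(\eta-1)\rho^2}}. \tag{7}
$$
Thus decorrelation achieves independence from the screen by adding the noise $\xi$ to $T$.

Call a test *unbiased* if, for every $\mu$, its conditional rejection probability is at most $a$ when $\theta=0$ and at least $a$ otherwise.

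**Proposition 1 (Gaussian benchmark).** Under the null, $p_\infty$ is uniform given $D$ and selection. The test $\{p_\infty\le a\}$ is unbiased, and no unbiased test has conditional power above $\Pi(\mu,\theta)$. If $w>0$, $\rho\ne0$ and $\theta\neq0$, then the test $\{|U_\infty|>z_{1-a/2}\}$ has conditional power strictly below $\Pi(\mu,\theta)$.

This is an application of the theory in [3]. A proof is in Appendix A.

## 3 Asymptotic Foundation

### 3.1 Conditions and estimators

Let $\hat M_k$ be the vector of main-sample raw moments of $(G,X,Y)$ of order at most $k$. The following conditions are used only for limits, never for exactness.

**Assumption 1 (Moments and screen).**

**(A1)** The dimension $K$ and the law of $(G,V,W)$ are fixed, with finite fourth moments and nonsingular covariance. The coefficients $(\alpha_n,\gamma_n)$ converge to some $(\alpha,\gamma)$, where $\alpha=0$ is allowed. The probability limit $\omega_{11}$ of $\hat\omega_{11}$ is positive. Either $m=0$ or $n/m\to\eta\in(0,\infty)$.

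**(A2)** The screen is $A=\{\chi_n(\hat\beta,\hat M_4)=1\}$ for a known indicator function $\chi_n$. Let $\beta_n$ be the population slope, and let $M$ be the probability limit of $\hat M_4$. There is a set $\mathcal A$ as in Section 2.2 such that
$$
\chi_n\big(\beta_n+x_n\sqrt{\omega_{11}/n},\,M_n\big)\to\mathbf 1_{\mathcal A}(x)
\quad\text{whenever }x_n\to x\notin\partial\mathcal A\text{ and }M_n\to M .
$$

Condition (A2) includes the events $\{\sqrt{n/\omega_{11}}(\hat\beta-\beta_n)\in\mathcal A\}$ treated in [2]. It holds for (2) whenever $\sqrt n\beta_n$ converges in $[-\infty,\infty]$. The instruments may be correlated.

For the MR coordinate we use a score statistic of Kleibergen's type [18]:
$$
\tilde\alpha=S_{GG}^{-1}\Big(S_{GX}-S_{G\delta}\frac{S_{X\delta}}{S_{\delta\delta}}\Big),\qquad
\hat T_M=\frac{\sqrt n\,\tilde\alpha^\top S_{G\delta}}{(S_{\delta\delta}\,\tilde\alpha^\top S_{GG}\tilde\alpha)^{1/2}},
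$$
with $\hat T_M=0$ if $\tilde\alpha=0$. The covariance formula of [2] suggests
$$
\hat\rho=\Big(\frac{\tilde\alpha^\top S_{GG}\tilde\alpha}{\hat\omega_{11}S_{\delta\delta}}\Big)^{1/2}
\Big(\frac{S_{\delta\delta}}{S_{XX}}-\frac{2S_{X\delta}^2}{S_{XX}^2}\Big).
$$
Put $w_n=m/N$ and $\hat\xi=w_n\sqrt{n/\hat\omega_{11}}\,(\hat\beta-\hat\beta^{(s)})$, with $\hat\xi=0$ if $m=0$. Define $\hat T$ and $\hat\kappa$ by substituting these quantities in (4).

### 3.2 The Gaussian $p$-value

Set $\tilde p=\mathsf P(\hat f,\hat T)$, where
$$
\hat f(t)\propto\phi(t)\int\chi_n\Big(\hat\beta+\sqrt{\hat\omega_{11}/n}\,\{\hat\kappa(t-\hat T)+\sqrt{w_n}\,y-\hat\xi\},\ \hat M_4\Big)\phi(y)\,dy. \tag{8}
$$
If some quantity is undefined, set $\tilde p=1$.

**Theorem 1 (Limit of the Gaussian $p$-value).** Suppose Assumption 1 holds.

(a) Let $\alpha\neq0$ and $\gamma_n=\gamma_0+\Delta/\sqrt n$, and suppose the probability limit $\rho$ of $\hat\rho$ satisfies $|\rho|<1$. Then the law of $\tilde p$ given $A$ converges to the law of $p_\infty$ given $T_A\in\mathcal A$, with
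$$
\mu=0,\qquad \theta=\Delta\{\operatorname{Var}(\alpha^\top G)/\operatorname{Var}W\}^{1/2}.
$$

(b) Let $\alpha=0$, and let $\sqrt n\,\alpha_n(\gamma_n-\gamma_0)$ be bounded. Then $\tilde p=2\Phi(-|\hat T_M|)+o_p(1)$ given $A$.

The proof is in Appendix B. Apart from the screening rule, $\tilde p$ uses the same inputs as $U_2$.

## 4 Exact Statistics

### 4.1 Rearrangement and the oracle benchmark

A *candidate* $\nu$ consists of a vector $\alpha_\nu\in\mathcal B$ and an external sample in $\mathcal O^m$ that reproduces the record. When $m=0$ it is just the vector $\alpha_\nu$.

Given $\nu$, compute $V_i=X_i-\alpha_\nu^\top G_i$ and $\delta_i$ for all $i\le N$. Draw independent uniform permutations $\pi_1,\pi_2$ of $\{1,\dots,N\}$ and set
$$
G_i^*=G_{\pi_1(i)},\qquad X_i^*=\alpha_\nu^\top G_i^*+V_{\pi_2(i)},\qquad Y_i^*=\gamma_0X_i^*+\delta_{\pi_2(i)} .
$$
Write $Q_\nu$ and $\mathbb E_\nu$ for probability and expectation under this rearrangement. A star means that a statistic or event is recomputed from the rearranged observations, with the first $n$ taken as the main sample.

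For data in $A$ we attach two numbers to each candidate. The first measures the miscalibration of $\tilde p$:
$$
e_\nu=\sup_{0\le t\le1}\big\{Q_\nu(\tilde p^*\le t\mid A^*)-t\big\}\ \ge 0. \tag{9}
$$
The conditioning is well defined, because the identity rearrangement passes the screen.

The second number measures how well the candidate fits the data. Let $M_{k,\nu}=\mathbb E_\nu\hat M_k^*$ and $\Psi=(\sqrt n\hat M_2,\hat M_4)$. Let $h$ be the minimum of $1$ and the Euclidean distance from $\Psi$ to the set of values that $\Psi$ takes on data failing the screen. In particular, $h=0$ outside $A$. Define
$$
H_1=h\|\hat M_2-M_{2,\nu}\|,\qquad H_2=h\|\hat M_4-M_{4,\nu}\|,\qquad H_3=\|\hat M_2-M_{2,\nu}\|,
$$
$$
q_\nu=3\min_{j\le3}Q_\nu(H_j^*\ge H_j\mid A^*). \tag{10}
$$
The vectors $M_{k,\nu}$ are held fixed in $H_j^*$.

**Theorem 2 (Oracle benchmark).** Let $\nu_0$ consist of the true $\alpha$ and the true external sample. For any screen and any statistic $\tilde p$ with values in $[0,1]$, the quantity
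$$
\tilde p+2\min(e_{\nu_0},q_{\nu_0}) \tag{11}
$$
is an exact $p$-value.

The proof is in Appendix C.

### 4.2 The feasible $p$-value

Since $\nu_0$ is unknown, we take the worst case:
$$
p=\min\Big\{1,\ \tilde p+2\sup_\nu\min(e_\nu,q_\nu)\Big\}. \tag{12}
$$
A candidate contributes little unless it both fits the data and makes $\tilde p$ miscalibrated. In contrast to [13], no part of the level is set aside in advance for a confidence set. Where a supremum is not measurable, probabilities are read as outer probabilities.

> **Algorithm 1. Exact MR test after a known screen.**
>
> **Input:** the main sample, the screening rule, $\gamma_0$, and the external record if there is one.
>
> 1. Compute $\tilde p$ from (8).
> 2. For each candidate $\nu$, obtain $e_\nu$ and $q_\nu$ from the rearrangements that pass the screen.
> 3. Report $p$ from (12), and reject if $p\le a$.

For the correction to vanish, the candidates must be mildly restricted.

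**Assumption 2 (Range of the candidates).**

**(A3)** Either the screen is (2) with fixed $c$, in which case $\mathcal B=\mathbb R^K$ is allowed, or $\mathcal B$ lies in a ball about the origin of radius $o(n^{1/8})$.

**(A4)** The quantities $\Lambda_n=\sup_\nu N^{-1}\sum_{i\le N}\|O_i\|^4$ and $\Lambda_n'=\sup_\nu\max_{i\le N}\|O_i\|$ satisfy $\Lambda_n=O_p(1)$ and $\Lambda_n'=o_p(n^{1/4})$.

When $m=0$, condition (A4) follows from (A1). When $m>0$, it follows from (A1) if genotypes have a known bounded range, as SNPs do, and the record includes the mean of $X^4+Y^4$ and the maximum of $|X|+|Y|$.

**Theorem 3 (Exact post-screening validity with optimal power).**

(i) For every $n$, $m\ge0$ and $K$, and every screen, the $p$-value (12) satisfies (3). No condition beyond model (1) is needed, and $\tilde p$ may be any statistic with values in $[0,1]$.

(ii) Let $\tilde p$ be given by (8). Under Assumptions 1 and 2, $p-\tilde p\to0$ in probability given $A$. This holds at every instrument strength, under the null and under alternatives.

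(iii) Suppose in addition that the conditions of Theorem 1(a) hold. Then for every $a\in(0,1)$,
$$
\mathbb P(p\le a\mid A)\longrightarrow\Pi(0,\theta).
$$
The limit equals $a$ when $\Delta=0$. If the assumptions of Theorem 5 of [2] also hold, and $\Delta\ne0$ and $\rho\ne0$, then the limit strictly exceeds the limiting conditional power of $U_2$, for every choice of IVW weights.

Part (i) is proved in Appendix C, and parts (ii) and (iii) in Appendix D. The constant $p=1$ would also satisfy (3), so the content of the theorem is that one $p$-value has all three properties.

Part (i) covers linkage disequilibrium, irrelevant instruments, $K>n$, heavy tails, and binary outcomes when $\gamma_0=0$. The screen may also include a first-stage $F$-test or a significance filter on the external study. Inverting the test over $\gamma_0$ gives confidence sets with finite-sample conditional coverage.

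### 4.3 Power

The gain over $U_2$ is explicit when the screen is passed with probability tending to one. Then $f_D=\phi$, and by (7) the asymptotic relative efficiency is at least
$$
\frac{1+(\eta-1)\rho^2}{1-\rho^2/(1+\eta)} .
$$
This equals $1.8$ when $\rho^2=1/2$ and $m=n/2$. For fixed $\eta$ it tends to one as $\rho\to0$. For fixed $\rho\ne0$ it grows without bound as the external study becomes relatively small.

With weak instruments, Theorems 1(b) and 3(ii) give $p=2\Phi(-|\hat T_M|)+o_p(1)$. The exact test then agrees asymptotically with the weak-instrument score test applied as if there had been no screen.

## 5 Role of the Conditions and Implementation

### 5.1 Knowledge of the screen

The statistic $U_2$ does not depend on the screening rule. The next result shows that its power cannot be improved, and that the external study cannot be removed, while keeping this feature.

**Proposition 2.** Consider the experiment of Section 2.2 with $\rho\neq0$, and a test that does not depend on $\mathcal A$.

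(a) If there is no external sample and the test has conditional level $a$ for every interval $\mathcal A$, then its conditional power never exceeds $a$.

(b) If $w>0$ and the test is unbiased for every interval $\mathcal A$, then its conditional power never exceeds that of $\{|U_\infty|>z_{1-a/2}\}$.

### 5.2 The bound on the first stage

Condition (A3) cannot simply be deleted. For a screen on the unstudentized slope, exactness over all $\alpha$ leaves no power.

**Proposition 3.** Let $m=0$, $K=1$, $\gamma_0=0$, $\mathcal B=\mathbb R$ and $\mathcal O=\{0,1\}\times\mathbb R^2$. Let $A=\{|\hat\beta|>b\}$ with $b>0$. Under any law $P$ on $\mathcal O$, every exact $p$-value satisfies
$$
P(p\le a,\,A)\le a\,\{P(A)+P(G_1=\dots=G_n)\}.
$$

Both propositions are proved in Appendix E.

### 5.3 Implementation

The value $\tilde p$ requires only low-dimensional integration, but the correction is much harder to compute. It is a $K$-dimensional maximization when $m=0$ and a high-dimensional one when $m>0$. We do not give an efficient algorithm for it.

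Exactness is preserved if the supremum is replaced by any upper bound. It is also preserved if $Q_\nu$ in (9) and (10) is replaced by the empirical law of the identity rearrangement together with finitely many random ones (Appendix C). Parts (ii) and (iii) of Theorem 3 are proved only for the full permutation law.

## 6 Discussion

When the screening rule is stated, post-screening MR can be valid in finite samples with no first-order loss of power. An external study is then optional, and it can be used more efficiently than by decorrelation.

The results have limits. As in [2], the instruments must be independent of the errors, so pleiotropy is excluded, and any external sample must come from the same population. Optimality is relative to unbiased tests in the experiment of Section 2.2. Validity covers rare screens and growing $K$, but power in those regimes is not analyzed here. We have not studied the finite-sample size of the correction numerically. A fast upper bound for it would be the most useful next step.

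## Appendix A. Proof of Proposition 1

The function $J_f$ is absolutely continuous, with derivative $-(t-\bar t)f(t)$. It is therefore unimodal, and it vanishes at $\pm\infty$. On any level set the derivative is zero almost everywhere, so level sets have $f$-measure zero. Hence $\mathsf P(f,T)$ is uniform when $T$ has density $f$. Together with (6), this proves the first claim.

Given $D$, the test $\psi^*=\mathbf 1\{p_\infty\le a\}$ accepts on a bounded interval $(t_1,t_2)$ with $J_{f_D}(t_1)=J_{f_D}(t_2)$. Let $\mathbb E_0$ denote null expectation given selection. It follows that $\psi=\psi^*$ satisfies
$$
\mathbb E_0(\psi-a\mid D)=0,\qquad \mathbb E_0\{T(\psi-a)\mid D\}=0. \tag{13}
$$

We have $\operatorname{Var}D=(1-w)(1-\rho^2)/(1-w\rho^2)>0$, and the law of $\xi$ is free of parameters. Given selection, the experiment is thus a full two-parameter exponential family with sufficient statistic $(D,T)$. The natural parameter of $T$ is $\vartheta=\theta/\sqrt{1-w\rho^2}$. For every value of the other natural parameter, an unbiased test has rejection probability $a$ and zero $\vartheta$-derivative at $\vartheta=0$. By completeness of $D$, it satisfies (13).

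Let $\psi$ satisfy (13), and let $\vartheta\neq0$. Let $L_D$ be the affine function that agrees with $e^{\vartheta t}$ at $t_1$ and $t_2$. By strict convexity,
$$
(\psi^*-\psi)\{e^{\vartheta T}-L_D(T)\}\ge0,
$$
and the second factor is nonzero almost surely. By (13), $\mathbb E_0\{(\psi^*-\psi)e^{\vartheta T}\mid D\}\ge0$. Thus $\psi^*$ is at least as powerful as $\psi$, and strictly more powerful unless $\psi=\psi^*$ almost surely on the selection event. Taking $\psi\equiv a$ shows that $\psi^*$ is unbiased.

Finally, $U_\infty$ is independent of $T_A$, has unit variance, and has mean proportional to $\theta$. Its test is therefore unbiased. Choose a point at which $T_A\in\operatorname{int}\mathcal A$ and $U_\infty=z_{1-a/2}$. Selection holds on a small box around this point in the coordinates $(D,T,\xi)$. If $\rho\neq0$, then by (7) the decision based on $U_\infty$ varies with $\xi$ on this box, for an open set of $(D,T)$. The test $\psi^*$ does not depend on $\xi$. The two tests therefore differ with positive probability. ∎

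## Appendix B. Proof of Theorem 1

Write $x_n=\sqrt{n/\omega_{11}}\,(\hat\beta-\beta_n)$. Both $\mathbf 1_A$ and $\tilde p$ are functions of $(x_n,\hat T_M,\hat\xi,\hat M_4)$.

**Lemma 1 (Continuity).** Consider deterministic data sets with $\hat M_4\to M$ and $x_n\to x\in\operatorname{int}\mathcal A$.

(a) They eventually pass the screen, and $\liminf h>0$.

(b) Suppose also that $(\hat T_M,\hat\xi)\to(T_M,\xi)$ and $\hat\rho\to\rho\in[-1,1]$. Then $\tilde p\to\mathsf P(f_D,T)$, where $(D,T)$ is given by (4) with $T_A=x$.

*Proof.* (a) The first statement is (A2). Suppose $h\to0$ along a subsequence. Then there are data sets failing the screen whose values of $\Psi$ differ from the given ones by $o(1)$. The slope is a smooth function of $\hat M_2$ near the limit, so these data sets also have $x_n\to x$ and $\hat M_4\to M$. This contradicts (A2).

(b) The first argument of $\chi_n$ in (8) equals $\beta_n+x_n(t,y)\sqrt{\omega_{11}/n}$, where $x_n(t,y)\to D+\kappa t+\sqrt w\,y$. This limit avoids $\partial\mathcal A$ for almost every $(t,y)$, and it lies in $\mathcal A$ on a set of positive measure. Both facts hold also when $\kappa=w=0$, since the limit is then $x$.

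By (A2) and dominated convergence, $\int(1+|t|)|\hat f-f_D|\,dt\to0$. Hence $J_{\hat f}\to J_{f_D}$ uniformly. Level sets of $J_{f_D}$ have $f_D$-measure zero, so dominated convergence gives the claim. ∎

We also need a decomposition of the influence function of the slope. Take a null law of the form (1), with all variables centered. Let $\sigma_X^2=\operatorname{Var}X$ and $k=\operatorname{Cov}(X,\delta)/\sigma_X^2$. Then
$$
\frac{X(\delta-kX)}{\sigma_X^2\sqrt{\omega_{11}}}=u+v,\qquad
u=\frac{V\delta-kV^2-k(\alpha^\top G)^2}{\sigma_X^2\sqrt{\omega_{11}}},\qquad
v=\frac{\alpha^\top G\,(\delta-2kV)}{\sigma_X^2\sqrt{\omega_{11}}}. \tag{14}
$$
Both terms have mean zero. The term $u$ is a function of $G$ plus a function of $(V,\delta)$, so it is uncorrelated with $GV$ and $G\delta$.

Let $\tau^2=\operatorname{Var}\delta$ and $\zeta^2=\operatorname{Var}(\alpha^\top G)$. Since $\operatorname{Cov}(V,\delta)=k\sigma_X^2$, for $\alpha\ne0$ we obtain
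$$
\operatorname{Cov}\Big(v,\frac{\alpha^\top G\,\delta}{\tau\zeta}\Big)=\frac{\zeta}{\tau\sqrt{\omega_{11}}}\Big(\frac{\tau^2}{\sigma_X^2}-2k^2\Big). \tag{15}
$$
The right side is the population value of $\hat\rho$.

*Proof of Theorem 1.* Apply the central limit theorem to the sample covariance matrix of the fixed vector $(G,V,W)$ in each sample. Under (A1) it gives $x_n\Rightarrow\mathcal N(0,1)$ and $\hat\xi=O_p(1)$.

In case (a), $\tilde\alpha\to\alpha$ in probability and $\sqrt nS_{G\delta}=\sqrt nS_{GW}+\Delta S_{GX}$. By (14), (15) and the independence of the two samples, $(x_n,\hat T_M,\hat\xi)$ converges in law to $(T_A,T_M,\xi)$ with $\mu=0$ and the stated $\theta$. The limit satisfies $\mathbb P(T_A\in\partial\mathcal A)=0$ and $\mathbb P(T_A\in\mathcal A)>0$. Skorokhod's representation, (A2) and Lemma 1 give the result.

In case (b), $\hat\rho\to0$ in probability, and
$$
\hat T_M^2\le nS_{G\delta}^\top S_{GG}^{-1}S_{G\delta}/S_{\delta\delta}=O_p(1).
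$$
Apply the same argument along subsequences on which $(x_n,\hat T_M,\hat\xi)$ converges in law. Now $\kappa=0$, $T=T_M$ and $f_D=\phi$, which gives the result. ∎

## Appendix C. Proofs of Theorem 2 and Theorem 3(i)

Under the null, $\delta=W$. Condition on the two multisets $\{G_i\}_{i\le N}$ and $\{(V_i,W_i)\}_{i\le N}$. By (1), the full sample then has law $Q_{\nu_0}$. This law depends only on the multisets, so $e=e_{\nu_0}$ and $M_{k,\nu_0}$ are constants.

Condition further on $A$, and write $q=q_{\nu_0}$. By (9), and by a union bound over the three permutation $p$-values in (10),
$$
\mathbb P(\tilde p\le t)\le t+e,\qquad \mathbb P(q\le t)\le t\qquad(0\le t\le1).
$$
Let $E=\{\tilde p+2\min(e,q)\le a\}$.

- If $2e\le a$, then $E$ implies $q<e$ or $\tilde p\le a-2e$. Hence $\mathbb P(E)\le e+(a-2e)+e=a$.
- If $2e>a$, then $E$ implies $q\le a/2$. Hence $\mathbb P(E)\le a/2$.

Averaging over the multisets given $A$ proves Theorem 2. The true $\nu_0$ is a candidate, so $\{p\le a\}\subseteq E$. This proves Theorem 3(i). ∎

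For the Monte Carlo version, the full sample and its random rearrangements under $\nu_0$ are i.i.d. given the multisets. Given also their unordered collection, the full sample is distributed according to their empirical law. The argument above then applies unchanged.

## Appendix D. Proof of Theorem 3(ii)–(iii)

Under a wrong candidate, $Q_\nu(A^*)$ may be extremely small, so unconditional tail bounds need not exclude that candidate. Lemma 2 gives a bound that does not involve this probability. Lemma 3 handles the candidates that remain.

### D.1 Two permutation lemmas

The first lemma uses Stein's exchangeable pairs in the manner of [19]. Primes denote evaluation at the second member of the pair.

**Lemma 2.** Let $(\pi,\pi')$ be an exchangeable pair on a finite set, and let $A$ be a subset of positive probability. Let $z$ be a real function. Let $h$ take values in $[0,1]$ and vanish outside $A$. Suppose that for positive constants $\lambda,s,\ell$,
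$$
\mathbb E(z-z'\mid\pi)=\lambda z,\qquad \mathbb E\{(z-z')^2\mid\pi\}\le\lambda s^2,\qquad \mathbb E\{(h-h')^2\mid\pi\}\le\lambda\ell^2 .
$$
Then $\mathbb Ez^2\le s^2/2$ and $\mathbb E(|z|h\mid A)\le s(2+\ell)$.

*Proof.* For any function $F$, exchangeability gives
$$
\mathbb E(zF)=\frac1{2\lambda}\mathbb E\{(z-z')(F-F')\}.
$$
The choice $F=z$ gives the first bound.

Now take $F=h\max\{-1,\min(1,z/s)\}$. This function vanishes outside $A$, so
$$
|F-F'|\le\big(|z-z'|/s+|h-h'|\big)\{\mathbf 1_A(\pi)+\mathbf 1_A(\pi')\}.
$$
Exchangeability and the conditional Cauchy–Schwarz inequality give $\mathbb E(zF)\le s(1+\ell)\mathbb P(A)$. The second bound follows because $zF\ge|z|h-s\mathbf 1_A$. ∎

We use the following theorem of Bolthausen [20]. Let $(c_{ij})$ be an $L\times L$ array with zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_ic_{i\pi(i)}$ has variance $s^2=\sum c_{ij}^2/(L-1)$. If $s>0$, its Kolmogorov distance from $\mathcal N(0,s^2)$ is at most $C\sum|c_{ij}|^3/(Ls^3)$, for an absolute constant $C$.

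Consequently, the sum is asymptotically normal whenever $s^2$ converges and $L^{-1}\sum|c_{ij}|^3\to0$. A zero limiting variance is covered by Chebyshev's inequality.

Call the pair of sets $\pi_1\{1,\dots,n\}$ and $\pi_2\{1,\dots,n\}$ the *split*.

**Lemma 3.** Let $n$ and $m$ be as in (A1). Let $(g_i)_{i\le N}$ and $(d_i)_{i\le N}$ be centered deterministic arrays of vectors. Suppose they have bounded empirical fourth moments, maximal norm $o(n^{1/4})$, and covariance matrices tending to $\Sigma_g$ and $\Sigma_d$. Let $u_1(g)$ and $u_2(d)$ be empirically centered quadratic polynomials with bounded coefficients, whose empirical variances converge and have limiting sum $\sigma_u^2$. Then
$$
\frac1{\sqrt n}\sum_{i\le n}\{u_1(g_{\pi_1(i)})+u_2(d_{\pi_2(i)})\},\qquad
\frac1{\sqrt n}\sum_{i\le n}g_{\pi_1(i)}\otimes d_{\pi_2(i)},\qquad
\frac1{\sqrt m}\sum_{i>n}g_{\pi_1(i)}\otimes d_{\pi_2(i)}
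$$
converge jointly to independent centered normal limits, with covariances $w\sigma_u^2$, $\Sigma_g\otimes\Sigma_d$ and $\Sigma_g\otimes\Sigma_d$. The third sum is omitted if $m=0$. The last two limits also hold conditionally on the split, in probability.

*Proof.* For $u_1$, use the array $c_{ij}=n^{-1/2}(\mathbf 1\{i\le n\}-n/N)\,u_1(g_j)$. The variance is $m/(N-1)$ times the empirical variance of $u_1$. Moreover,
$$
N^{-1}\sum|c_{ij}|^3\le Cn^{-1/2}\max_j|u_1(g_j)|\to0 .
$$
The sum for $u_2$ is independent of this one and is treated in the same way. Both sums are functions of the split.

Given the split, the pairings within the two samples are independent and uniform. Within each sample the means are $O_p(n^{-1/2})$, the covariance matrices converge in probability, and the third absolute moments are bounded. Centering within each sample therefore changes the last two sums by $o_p(1)$.

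After this centering, any linear functional of either sum is a permutation sum with $L^{-1}\sum|c_{ij}|^3=O(n^{-1/2})$ and with the stated limiting variance. Bolthausen's theorem and the Cramér–Wold device give the conditional limits. These limits do not depend on the split, which gives the asserted independence. ∎

### D.2 Proof of Theorem 3(ii)

We first prove a deterministic statement.

**Claim.** Consider data sets, along any subsequence of sample sizes, such that
$$
\hat M_4\to M,\qquad x_n\to x\in\operatorname{int}\mathcal A,\qquad \Lambda_n=O(1),\qquad \Lambda_n'=o(n^{1/4}).
$$
Then $\sup_\nu\min(e_\nu,q_\nu)\to0$.

Suppose not. Along a subsequence there are candidates $\nu=\nu_n$ with $e_\nu\ge\epsilon$ and $q_\nu\ge\epsilon$, for some $\epsilon>0$. We show that $e_\nu\to0$ along a further subsequence, which is a contradiction. Below, $C$ and $c_0$ are positive constants that do not depend on $n$.

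Let $P_\nu$ be the law of a single rearranged observation. It is a null law of the form (1), in which $G$ and $(V,\delta)$ have their pooled empirical distributions. Its moment vectors are $M_{k,\nu}$. Put
$$
r=1+\|\alpha_\nu\|,\qquad R_i=1+\|O_i\|,\qquad \iota^2=N^{-2}\sum_{i\le N}R_i^8 .
$$
The conditions on $\Lambda_n$ and $\Lambda_n'$ give $\iota\to0$.

**Step 1: consequences of $q_\nu\ge\epsilon$.** Let $F$ be a rearranged main-sample moment of order at most $k\le4$. Write $F-\mathbb E_\nu F=z_1+z_2$, where
$$
z_1=F-\mathbb E_\nu(F\mid\pi_2),\qquad z_2=\mathbb E_\nu(F\mid\pi_2)-\mathbb E_\nu F .
$$
For $j=1,2$, form an exchangeable pair by swapping the values of $\pi_j$ at two independent uniform indices, leaving the other permutation fixed. As a function of $\pi_j$, the variable $z_j$ has mean zero and is of the form $\sum_ic_{i\pi_j(i)}$. Therefore
$$
\mathbb E(z_j-z_j'\mid\pi_1,\pi_2)=\frac2N\sum_ic_{i\pi_j(i)}-\frac2{N^2}\sum_{i,l}c_{il}=\frac2N\,z_j .
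$$

An observation built from $G_i$ and $(V_l,\delta_l)$ has norm at most $Cr(R_i+R_l)$. A swap changes at most two summands, and each row involved is uniformly distributed. For either swap, the conditional mean squares of the changes in $F$ and in $z_j$ are thus at most $(2/N)s_k^2$, where
$$
s_k^2=Cr^{2k}N^{-2}\sum_iR_i^{2k}.
$$
In particular, $s_k\le Cr^k/\sqrt n$ for $k\le2$, and $s_4\le Cr^4\iota$. Since $h$ is 1-Lipschitz in $\Psi$, Lemma 2 applies with $\lambda=2/N$ and $\ell=Cr^4$. It gives
$$
\operatorname{Var}_\nu F\le Cs_k^2,\qquad \mathbb E_\nu\big(h^*|F-\mathbb E_\nu F|\,\big|\,A^*\big)\le Cr^4s_k. \tag{16}
$$

By Markov's inequality, $q_\nu\ge\epsilon$ implies $H_j\le3\epsilon^{-1}\mathbb E_\nu(H_j^*\mid A^*)$ for each $j$. The observed value of $h$ is bounded away from zero by Lemma 1(a). Hence
$$
\|\hat M_2-M_{2,\nu}\|\le\frac{Cr^2}{\sqrt n}\min\Big\{r^4,\frac1{Q_\nu(A^*)}\Big\},\qquad
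\|\hat M_4-M_{4,\nu}\|\le Cr^8\iota. \tag{17}
$$

**Step 2: $r$ is bounded.** Suppose that $r\to\infty$ along a subsequence. Under $P_\nu$,
$$
\operatorname{Var}X\ge\operatorname{Var}(\alpha_\nu^\top G)\ge(n/N)\,\alpha_\nu^\top S_{GG}\alpha_\nu\ge c_0r^2 .
$$
Since $\hat M_2$ is bounded, (17) forces both $r^4\ge c_0\sqrt n$ and $Q_\nu(A^*)\to0$. The first conclusion contradicts the second option in (A3). It remains to show that $Q_\nu(A^*)\to0$ is impossible for the $t$-screen.

That screen is unchanged when $X$ or $Y$ is rescaled. Put $X^\circ=X^*/r$. Put $Y^\circ=Y^*$ if $\gamma_0=0$, and $Y^\circ=Y^*/r$ otherwise. Both variables have bounded sample fourth moments under every rearrangement. By (16), $S_{X^\circ X^\circ}\ge c_0$ with probability tending to one. On that event, both versions of $\hat\omega$ computed from $(X^\circ,Y^\circ)$ are bounded. The screen is then passed as soon as $\sqrt n|S_{X^\circ Y^\circ}|>C$.

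If $\gamma_0\ne0$, then $S_{X^\circ Y^\circ}=\gamma_0S_{X^\circ X^\circ}+O(1/r)$, and so $Q_\nu(A^*)\to1$.

If $\gamma_0=0$, then
$$
\sqrt nS_{X^\circ Y^\circ}=\sqrt n\,(\alpha_\nu/r)^\top S_{G^*\delta^*}+\sqrt n\,S_{V^*\delta^*}/r .
$$
Given the split, the second term is a constant. Pass to a subsequence on which $\alpha_\nu/r$ and the pooled covariances of $G$ and of $\delta$ converge. These covariances are at least $n/N$ times the main-sample ones, so their limits are nonsingular. Apply Lemma 3 to the centered $G_i$ and $\delta_i$. Given the split, the first term has a nondegenerate normal limit. Such a variable, shifted by any constant, leaves $[-C,C]$ with probability bounded away from zero. Thus $Q_\nu(A^*)$ does not tend to zero, and $r$ is bounded.

**Step 3: the rearrangement limit.** Now (16) and (17) give
$$
\hat M_2-M_{2,\nu}=O(n^{-1/2}),\qquad M_{4,\nu}\to M,\qquad \hat M_4^*\to M\ \text{ in }Q_\nu\text{-probability}. \tag{18}
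$$
The vector $\alpha_\nu$ is the regression coefficient of $X$ on $G$ under $P_\nu$, so $\alpha_\nu\to\alpha$. Let $\beta_\nu$ be the slope of $Y$ on $X$ under $P_\nu$. By (18), $\beta_\nu-\hat\beta=O(n^{-1/2})$. Along a subsequence, $\sqrt{n/\omega_{11}}(\beta_\nu-\beta_n)$ therefore tends to a finite limit $\mu$.

Apply (14) to $P_\nu$. The variances of $u$ and $v$ converge to limits with $\sigma_u^2+\sigma_v^2=1$. In each rearranged sample, the means of the centered variables are $O_p(n^{-1/2})$ and the sample variance of $X$ is consistent. This follows from (16) and from the same bound for the external sample. Hence each sample slope equals $\beta_\nu$ plus $\sqrt{\omega_{11}}$ times the sample mean of $u+v$, up to $o_p(n^{-1/2})$.

Because $u$ is a function of $G$ plus a function of $(V,\delta)$, its sum over all $N$ observations is zero under every rearrangement. Its external sum is thus the negative of its main-sample sum. Lemma 3 and the identity $w(1+\eta)=1$ give
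$$
x_n^*\Rightarrow T_A=\mu+\sqrt w\,Z_u+Z_v,\qquad 
\hat\xi^*\Rightarrow\xi=\sqrt w\,Z_u+w(Z_v-\sqrt\eta\,Z_v'), \tag{19}
$$
with $\xi=0$ if $m=0$. Here $Z_u,Z_v,Z_v'$ are independent centered normal variables with variances $\sigma_u^2,\sigma_v^2,\sigma_v^2$.

Let $\rho$ be the limit of $\hat\rho^*$. We show that, jointly with (19), $\hat T_M^*$ converges to a standard normal $T_M$ that is independent of $(Z_u,Z_v')$ and has covariance $\rho$ with $Z_v$.

If $\alpha\ne0$, then $\tilde\alpha^*\to\alpha$ in probability, and the statement follows from Lemma 3 and (15).

If $\alpha=0$, then $\sigma_v=\rho=0$. Let $V^\perp$ be the residual of $V$ on $\delta$ under $P_\nu$. Then
$$
\sqrt n\,\tilde\alpha^*=\sqrt n\,\alpha_\nu+\{\operatorname{Var}G\}^{-1}\sqrt n\,S_{G^*V^{\perp*}}+o_p(1).
$$
By Lemma 3 and (A1), $\sqrt nS_{G^*V^{\perp*}}$ and $\sqrt nS_{G^*\delta^*}$ have nondegenerate normal limits, independent of each other and of $Z_u$. Pass to a subsequence on which $\sqrt n\alpha_\nu$ either converges, or diverges with a convergent direction. In both cases $\tilde\alpha^*/\|\tilde\alpha^*\|$ converges jointly with these variables, and its limit is a function of the first normal limit. Conditioning on that limit shows that $T_M$ is standard normal and independent of $Z_u$.

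In all cases $(T_A,T_M,\xi)$ is therefore Gaussian, with $\mathbb ET_M=\mathbb E\xi=0$. From (19),
$$
\operatorname{Var}\xi=w\sigma_u^2+w^2(1+\eta)\sigma_v^2=w,\qquad \operatorname{Cov}(T_A,\xi)=w\sigma_u^2+w\sigma_v^2=w .
$$
Also $\operatorname{Cov}(T_A,T_M)=\rho$ and $\operatorname{Cov}(\xi,T_M)=w\rho$. So (5) holds, although now $\operatorname{Var}T_A=w\sigma_u^2+\sigma_v^2$.

**Step 4: calibration.** We check that $\mathbb P(T_A\in\partial\mathcal A)=0$ and $\mathbb P(T_A\in\mathcal A)>0$. This is immediate if $\operatorname{Var}T_A>0$.

Otherwise $m=0$ and $\sigma_v=0$, and the nonsingularity in (A1) gives $\alpha=0$. Since $u$ sums to zero over the observed sample,
$$
\hat\beta-\beta_\nu=\alpha_\nu^\top\{S_{G\delta}-2(\beta_\nu-\gamma_0)S_{GV}\}/S_{XX}.
$$
The covariances of $G$ with $\delta$ and with $V$ vanish under $P_\nu$. By (18), $S_{G\delta}$ and $S_{GV}$ are therefore $O(n^{-1/2})$. Since $\alpha_\nu\to0$, we get $\hat\beta-\beta_\nu=o(n^{-1/2})$. Hence $T_A=\mu=x\in\operatorname{int}\mathcal A$, as required.

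By Skorokhod's representation, (A2) and Lemma 1(b), the law of $\tilde p^*$ given $A^*$ converges to the law of $\mathsf P(f_D,T)$ given $T_A\in\mathcal A$. The null density (6) was derived from (5) alone, so this limit is uniform. By Pólya's theorem, $e_\nu\to0$. This proves the Claim.

**Step 5: random data.** Choose $\epsilon_n\to0$ such that
$$
\|\hat M_4-M\|+n^{-1/4}\Lambda_n'\le\epsilon_n
$$
with probability tending to one. Fix a constant $C_0$ and a finite union $I\subset\operatorname{int}\mathcal A$ of compact intervals. By the Claim and the compactness of $I$, the correction tends to zero uniformly over the data sets that satisfy this inequality, $\Lambda_n\le C_0$ and $x_n\in I$.

We have $x_n\Rightarrow\mathcal N(0,1)$ and $\mathbb P(A)\to\mathbb P\{\mathcal N(0,1)\in\mathcal A\}>0$. By enlarging $I$ and $C_0$, the limiting conditional probability of the remaining data sets can be made arbitrarily small. ∎

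### D.3 Proof of Theorem 3(iii)

The conditional law of $p_\infty$ is absolutely continuous with respect to its uniform null law, so it has no atoms. Theorem 1(a) and part (ii) give the stated limit.

By the joint expansion in Lemma 1 and Theorem 5 of [2], $U_2$ is asymptotically independent of $x_n$ and has limit $\mathcal N(\Delta/\sqrt{V_1},1)$, where
$$
V_1=\omega_{22}+(\eta-1)\omega_{12}^2/\omega_{11}.
$$
Theorems 1 and 2 of [2] give $\omega_{12}=\tau^2/\sigma_X^2-2k^2$ for all IVW weights. By (15), $\omega_{12}^2/\omega_{11}=\rho^2\tau^2/\zeta^2$. For limiting weights $b_j$, the same theorems and the Cauchy–Schwarz inequality give
$$
\omega_{22}=\tau^2\,\frac{\sum_jb_j^2\alpha_j^2/\operatorname{Var}G_j}{(\sum_jb_j\alpha_j^2)^2}\ge\frac{\tau^2}{\zeta^2},
$$
where $j$ indexes the instruments.

Thus $|\Delta|/\sqrt{V_1}\le|\theta|/\sqrt{1+(\eta-1)\rho^2}$. The limiting conditional power of $U_2$ is at most that of $U_\infty$, and Proposition 1 gives the strict inequality. ∎

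## Appendix E. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Given $T_A=x$, the remaining observations are
$$
T_M-\rho T_A\sim\mathcal N(\theta-\rho\mu,\,1-\rho^2)
$$
and, if present, the independent variable $T_S$. Let $g_x(\mu,\theta)$ be the rejection probability given $T_A=x$. It is continuous in $(\mu,\theta)$.

Shrink the interval to $x$ and apply Lebesgue's differentiation theorem at rational $(\mu,\theta)$. By continuity, for almost every $x$ the function $g_x$ has level $a$ in case (a) and is unbiased in case (b).

In case (a), $g_x(\mu,\theta)=g_x(\mu-\theta/\rho,0)\le a$.

In case (b), $\theta$ is a linear function of the mean of a bivariate normal vector with known covariance. The uniformly most powerful unbiased test of $\theta=0$ is then the two-sided $z$-test based on $T_M-\rho T_A+\rho T_S$ [21, Section 4.4]. This is the test based on $U_\infty$.

Integrating over $x\in\mathcal A$ completes both cases. ∎

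*Proof of Proposition 3.* Draw $(G_i',X_i',Y_i')$ i.i.d. from $P$, and independently draw i.i.d. fair bits $G_i$. Put
$$
X_i=X_i'+t(G_i-G_i'),\qquad Y_i=Y_i' .
$$
This defines a null law $P_t$ of the form (1), with $\alpha=t$, $V=X'-tG'$ and $W=Y'$.

The event that $G_i=G_i'$ for all $i$ has probability $2^{-n}$ and is independent of the primed sample. On this event the two samples coincide. Exactness therefore gives
$$
2^{-n}P(p\le a,A)\le P_t(p\le a,A)\le aP_t(A).
$$

As $t\to\infty$, the slope $\hat\beta$ tends to zero unless $G_i-G_i'$ is constant in $i$. A nonzero constant has probability $2^{-n}P(G_1=\dots=G_n)$. Hence
$$
\limsup_{t\to\infty}P_t(A)\le2^{-n}\{P(A)+P(G_1=\dots=G_n)\},
$$
and the result follows. ∎
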